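# Collective Estimation of Row Distributions in a Monotone Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a monotone matrix, every row is an unknown increasing function of the same hidden column features, and the rows are otherwise unrelated. If each entry of an $m\times n$ matrix is observed with probability $p$, a row holds about $np$ samples from its own distribution. We ask whether the other rows help to learn that distribution, and we determine the minimax risk up to constants at every noise level. Without noise, each entry that shares its column with another observation is worth as much as the whole row, until the effective sample size reaches the number of nonempty columns. The squared error thus falls from $(np)^{-1}$ to as little as $(np)^{-2}$, and gains are possible even when almost all columns are empty. The estimator runs in nearly linear time. We also find the minimax rates for Laplace deconvolution in the sparse regime, for ordering the columns, and for noiseless completion. The last of these refutes a lower bound stated by Shah and Song.

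**Keywords:** Monotone matrix, Distribution function, Missing data, Rank aggregation, Minimax rate

## 1. Introduction

From $k$ independent samples, a cumulative distribution function (CDF) can be estimated with squared error of order $1/k$, and no better. The same floor is present in deconvolution, however small the noise (Durot and Mukherjee, 2024).

Shah and Song (2018) observed that estimating a monotone matrix amounts to solving $m$ such problems at once. The entries are $Z(i,j)=g_i(\theta_j)+N(i,j)$, where the features $\theta_j$ are hidden and uniform, so the increasing function $g_i$ is the quantile function of the signal in row $i$. They use the whole matrix to locate the columns and to estimate the noise. The samples from which they learn a row's distribution, however, are only the roughly $np$ entries of that row. This looks unavoidable, since nothing relates $g_i$ to the other functions.

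Yet rows do share columns. If two rows are observed in one column and there is no noise, the two entries sit at the same quantile of their respective distributions. That quantile is unknown, and a typical pair of rows may have no such column at all. In this paper we ask how much these scattered coincidences are worth.

### 1.1. Our Contributions

Let $\delta=1-(1-p)^{m-1}\asymp\min\{1,mp\}$ be the probability that an observed entry shares its column with another one. Let $\sigma^2$ bound the noise variance. Our main result is that the minimax squared error for the CDF of a row is of order

$$\varepsilon^2=\min\left\{\frac1{np},\ \ \frac1{n\delta}+\frac1{n^2p^2\delta}+\frac{\sigma}{np\sqrt\delta}\right\}.\tag{1}$$

Here $n\delta$ is the order of the number of nonempty columns. The quantity $n^2p^2\delta$ is the number $np\delta$ of shared entries in a row, multiplied by the length $np$ of the row.

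For example, take $\sigma=0$ and $p=n^{-1/2}$. If $m=n$, a row with $\sqrt n$ entries is learned at the rate $1/n$ of a fully observed row. If $m=n^{1/3}$, almost all columns are empty and almost all entries are alone in their column. The error still improves from $n^{-1/2}$ to $n^{-5/6}$.

Table 1 lists all our rates. Upper and lower bounds match without logarithmic factors. To our knowledge, none of these rates was known.

**Table 1.** Squared errors and, in the last line, the fraction of misordered pairs.

| Target | Using one row at a time | Minimax rate |
|---|---|---|
| CDF of the entries of a row | $\frac1{np}$ | $\varepsilon^2$ |
| CDF of the signal (Laplace noise, $mp\le1$) | $\frac1{np}+\big(\frac{\sigma^4}{np}\big)^{2/5}$ | $\varepsilon^2+\big(\frac{\sigma^4}{np}\big)^{2/5}$ |
| Entries (no noise) | $e^{-mp}+\frac1{np}$ | $(1-p)^m+\frac{1-p}{(np)^2}$ |
| Column order (no noise, $mp^2\le1$) | $e^{-mp}+\frac1{\sqrt{np}}$ | $(1-p)^m+\frac1{1+mnp^2}$ |

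### 1.2. Organization

Section 2 gives the model and Section 3 the results. Section 4 describes the main algorithm, and Section 5 analyzes it. Appendix A reviews related work. The lower bounds are proved in Appendix B and the remaining upper bounds in Appendices C–E.

## 2. Setup

### 2.1. Problem Statement

Let $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,1]$. Put $A(i,j)=g_i(\theta_j)$ and $Z(i,j)=A(i,j)+N(i,j)$. Each $Z(i,j)$ is observed with probability $p$, independently of everything else. The pattern of observed positions is the *mask*. Throughout, $m,n\ge2$ and $np\ge1$.

Let $F_i$ be the CDF of $Z(i,j)$ and $F_i^\circ$ the CDF of $A(i,j)$. They coincide when there is no noise. The expected number of nonempty columns is $\nu=n(1-(1-p)^m)$. It satisfies $np\le n\delta\le\nu\le2n\delta$.

**Problem 1.** *Can $F_i$ be estimated more accurately from the whole matrix than from row $i$?*

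### 2.2. Performance Metric

The risk of a CDF estimator is $\sup_{i,z}\mathbb E(\hat F_i(z)-F_i(z))^2$, and likewise for $F_i^\circ$. The risk of a matrix estimator is $\frac1{mn}\sum_{i,j}\mathbb E(\hat A(i,j)-A(i,j))^2$. The risk of an ordering of the columns is the expected fraction of pairs that it orders differently from their features.

**Problem 2.** *How do the minimax risks depend on $m$, $n$, $p$ and the noise level?*

### 2.3. Operating Model Assumptions

Fix $0<l<L\le D$. Each $g_i:[0,1]\to[-D,D]$ has all its difference quotients in $[l,L]$. We regard the $g_i$ as fixed, so our upper bounds also hold for random rows, by conditioning. The noise variables are i.i.d. and independent of the features, with mean zero and variance at most $\sigma^2$.

Estimators may use $p$, $\sigma$ and $l$. Constants $c,C>0$ depend only on $l,L,D$ and may change from line to line.

The function $F_i^\circ$ is $1/l$-Lipschitz, and $F_i(z)=\mathbb EF_i^\circ(z-N)$. Hence $F_i$ is continuous and $|F_i(Z(i,j))-\theta_j|\le(|N(i,j)|+\sigma)/l$. Therefore

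$$\mathbb E\big[\,|F_i(Z(i,j))-\theta_j|^q\ \big|\ \theta_j\big]\le\tau^q,\qquad\tau=2\sigma/l,\tag{2}$$

for $q=2$. If $\sigma=0$, this also holds for $q=4$.

## 3. Main Results

### 3.1. Algorithmic Upper Bounds

**Theorem 1 (Row distributions).** *There is an estimator of $F_1,\dots,F_m$ with risk at most $C\varepsilon^2$. Moreover, if $np^2\to\infty$ and $\sigma\sqrt\delta=o(p)$, there is one for which, uniformly in $i$ and $z$,*

$$\mathbb E\big(\hat F_i(z)-F_i(z)\big)^2=\frac{F_i(z)(1-F_i(z))+o(1)}{\nu}.$$

The last expression is the risk that the empirical CDF would have if row $i$ were observed in every nonempty column.

The proof uses only (2), the continuity of the $F_i$, and the fact that the columns are i.i.d. and independent of the mask. Thus the noise may be dependent within a column. Without noise, the $g_i$ need only be strictly increasing.

**Theorem 2 (Deconvolution).** *If the noise is Laplace with variance $\sigma^2\in(0,1]$, there is an estimator of $F_1^\circ,\dots,F_m^\circ$ with risk at most $C[\varepsilon^2+(\sigma^4/(np))^{2/5}]$.*

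**Theorem 3 (Entries).** *If $\sigma=0$, there is an estimator of $A$ with risk at most $C[(1-p)^m+(1-p)/(np)^2]$.*

Shah and Song (2018, Theorem 4) state the lower bound $\Omega\big((1-p)/((n-1)p)\big)$ for this problem. Theorem 3 contradicts it when $p<1$, $np\to\infty$ and $(m-1)p\ge2\log np$. Their argument needs a 1-Lipschitz function that vanishes at $k$ prescribed points and has $L^2$ norm of order $k^{-1/2}$. For equally spaced points, such a function has norm $O(1/k)$.

**Theorem 4 (Column order).** *If $\sigma=0$ and $mp^2\le1$, there is an ordering with risk at most $C[(1-p)^m+1/(1+mnp^2)]$. It uses only the order of the observed entries within each row.*

Apart from the empty columns, the error is of order $n/(mk^2)$ with $k=np$. A noiseless ranking of $k$ random items therefore counts for order $k^2$ independent comparisons, although it carries only $O(k\log k)$ bits.

### 3.2. Information-theoretic Lower Bounds

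**Theorem 5.** *The following rates are minimax optimal up to constants:*

1. *the rate $\varepsilon^2$ of Theorem 1, already over Gaussian noise of variance at most $\sigma^2$;*
2. *the rate of Theorem 2, provided $mp\le1$;*
3. *the rate of Theorem 3;*
4. *the rate of Theorem 4, even among estimators that use the values of the entries.*

## 4. Algorithm

### 4.1. Generic Recipe

Suppose we have rough estimates $f_1,\dots,f_m$ of the CDFs. They put all rows on approximately the same scale, so entries of other rows can stand in for entries of row $i$. The substitution introduces a bias, which can be measured on the shared columns. Correcting for it gives better estimates, and the process is repeated on fresh columns.

Let $K$ be a sufficiently large absolute constant. Put

$$\gamma=\frac1{np\sqrt\delta},\qquad s_r=K2^r\gamma+\tau,\qquad R=\min\{r\ge1:K2^r\gamma\ge1\}.$$

**Algorithm 1.**

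1. Choose disjoint blocks of columns, of sizes $b_r=\lfloor2^{-r}n\rfloor$ for $1\le r\le R$.
2. Start from $f_1=\dots=f_m=0$. For $r=R,\dots,1$, apply the update (3) below to all rows, using block $r$ and the width $w=s_r/\sqrt\delta$.
3. Return the final functions as $\hat F_1,\dots,\hat F_m$.

### 4.2. Details

Fix a block and a row $i$. Within the block, let

- $\mathcal C$ be the nonempty columns;
- $\mathcal B$ be the columns observed in row $i$;
- $\mathcal A\subseteq\mathcal B$ be those also observed in another row.

For $j\in\mathcal C$, choose $I_j$ uniformly among the rows observed in column $j$. For $j\in\mathcal A$, choose $I_j'$ uniformly among those other than $i$.

Let $\psi$ be the CDF of the uniform law on $[-1,1]$. For $z\in\mathbb R$, put

$$Y_{kj}=\psi\!\left(\frac{f_i(z)-f_k(Z(k,j))}{w}\right).$$

This is row $k$'s smoothed guess of $\mathbb I\{Z(i,j)\le z\}$. The update is

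$$f_i'(z)=\operatorname*{avg}_{j\in\mathcal B}\big(\mathbb I\{Z(i,j)\le z\}-Y_{ij}\big)+\frac{m-1}m\operatorname*{avg}_{j\in\mathcal A}\big(Y_{ij}-Y_{I_j'j}\big)+\operatorname*{avg}_{j\in\mathcal C}Y_{I_jj},\tag{3}$$

where an empty average is zero. Increasing $w$ raises the variance of the first average and lowers that of the second, which has the fewest terms.

The right side of (3) is an empirical CDF evaluated at $z$, plus a piecewise linear function of $f_i(z)$. The part of this function coming from $\mathcal C$ is common to all rows. After sorting, the algorithm therefore takes $O(\log^2n)$ operations per observed entry and per query.

## 5. Proof of Theorem 1

Let $q\in\{2,4\}$ be such that (2) holds. The constants in Lemmas 6–8 are absolute.

### 5.1. Placing a Fresh Column

**Lemma 6.** *Let $X_1,X_2,\dots$ be independent copies of $X$, and let $B$ be an independent binomial variable with mean $\lambda>0$. The average $\bar X$ of $X_1,\dots,X_B$ satisfies*

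$$\mathbb E|\bar X-\mathbb EX|^q\le C\left[\Big(\frac{\mathbb EX^2}{\lambda}\Big)^{q/2}+\frac{\mathbb E|X|^q}{\lambda^{q-1}}\right].$$

**Proof.** Given $B$, the bound holds with $B+1$ in place of $\lambda$. This follows by expanding the power if $B\ge1$, and from Jensen's inequality if $B=0$. For integers $r\ge1$,

$$\mathbb E(B+1)^{-r}\le r!\,\mathbb E\frac1{(B+1)\cdots(B+r)}\le r!\,\lambda^{-r}.\qquad\blacksquare$$

The *feature CDF* $H$ of a block is the empirical CDF of the features of its nonempty columns. We set $H=0$ if there are none. We compare $f_i$ with $H\circ F_i$, which separates out the sampling error common to all rows.

Call a random pair $(f,H)$ *$s$-accurate* if both of the following hold.

- For all $i$ and $z$, $\|f_i(z)-H(F_i(z))\|_q\le s$.
- Either $H$ is the feature CDF of a block with at least $1/s$ nonempty columns in expectation, or $H=0$ and $s\ge1$.

Let $(\theta,Z_1,\dots,Z_m)$ be a column independent of $(f,H)$. Write $\mathbb P_v$ and $\|\cdot\|_{q,v}$ for probability and $L^q$ norm given $\theta=v$.

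**Lemma 7.** *Let $(f,H)$ be $s$-accurate with $s\ge\tau$. Fix $i,k,z$, and put $u=F_i(z)$ and $x=|u-v|$.*

*(a) $\|f_k(Z_k)-H(v)\|_{q,v}\le Cs$.*

*(b) If $x>0$, then with $\mathbb P_v$-probability at least $1-C(s/x)^q$, the difference $f_i(z)-f_k(Z_k)$ has the sign of $u-v$ and modulus at least $x/4$.*

**Proof.** Lemma 6, applied to the indicator of an interval, gives $\|H(u')-H(v)\|_q\le C(|u'-v|+s)$ for every $u'\in[0,1]$. Conditioning on $Z_k$ and using (2), we get

$$\|f_k(Z_k)-H(v)\|_{q,v}\le s+\|H(F_k(Z_k))-H(v)\|_{q,v}\le s+C(\tau+s).$$

This proves (a).

If $H$ is built from $B$ nonempty columns, Chernoff's bound and the binomial generating function give

$$\mathbb P\big(|H(u)-H(v)|\le x/2\big)\le\mathbb Ee^{-Bx/8}\le e^{-x/(9s)}\le C(s/x)^q.$$

The resulting bound is trivial when $s\ge1$. By Markov's inequality, each of $|f_i(z)-H(u)|$ and $|f_k(Z_k)-H(v)|$ exceeds $x/8$ with probability at most $C(s/x)^q$. Since $H$ is nondecreasing, the conclusion of (b) holds outside these three events. $\blacksquare$

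### 5.2. One Round Works

**Lemma 8.** *Let $(f,H)$ be $s$-accurate and independent of a block of $b$ columns with feature CDF $H'$. Suppose $s\ge\max\{\tau,1/(bp\sqrt\delta)\}$, and take $w=s/\sqrt\delta$. Then, for all $i$ and $z$,*

$$\|f_i'(z)-H'(F_i(z))\|_q^2\le\frac{C_0\,s}{bp\sqrt\delta}.$$

**Proof.** Put $u=F_i(z)$ and drop the column index. By (3), $f_i'(z)-H'(u)$ is the sum of the averages of

$$X^{(1)}=\mathbb I\{Z_i\le z\}-Y_i,\qquad X^{(2)}=\tfrac{m-1}m(Y_i-Y_{I'}),\qquad X^{(3)}=Y_I-\mathbb I\{\theta\le u\}$$

over $\mathcal B$, $\mathcal A$ and $\mathcal C$, respectively.

*The means cancel.* Given $f$ and any one of these three sets, the terms of the corresponding average are i.i.d. By symmetry of the mask, $I$ is uniform on $[m]$ and $I'$ is uniform on $[m]\setminus\{i\}$. Each is independent of $(\theta,Z_1,\dots,Z_m)$.

Let $\mu_k=\mathbb E[Y_k\mid f]$ and $\bar\mu=\frac1m\sum_k\mu_k$. The conditional means of $X^{(1)},X^{(2)},X^{(3)}$ are

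$$u-\mu_i,\qquad\mu_i-\bar\mu,\qquad\bar\mu-u.$$

They sum to zero. It therefore suffices to bound the deviation of each average from the conditional mean of its terms.

*The terms are localized.* Condition on $\theta=v$ and put $x=|u-v|$. We always have $|X^{(1)}|,|X^{(3)}|\le1$. Since $\psi$ is Lipschitz, Lemma 7(a) gives $\|X^{(2)}\|_{q,v}\le Cs/w$.

Now let $x\ge4w$. By Lemma 7(b), each $Y_k$ equals $\mathbb I\{v\le u\}$ except with probability $C(s/x)^q$. The same holds for $\mathbb I\{Z_i\le z\}$ by (2), because a disagreement forces $|F_i(Z_i)-v|\ge x$. All three terms then have norm at most $Cs/x$.

As $s\le w$, we conclude that for all $v$,

$$\|X^{(1)}\|_{q,v},\ \|X^{(3)}\|_{q,v}\le\frac{Cw}{w+x},\qquad\|X^{(2)}\|_{q,v}\le\frac{Cs}{w+x}.\tag{4}$$

*The averages concentrate.* Suppose $\|X\|_{q,v}\le C\alpha/(w+x)$. The inequalities of Minkowski and Jensen give

$$\big\|\mathbb E[X^2\mid f]\big\|_{q/2}\le\int_0^1\|X\|_{q,v}^2\,dv\le\frac{C\alpha^2}w,\qquad\mathbb E|X|^q\le\frac{C\alpha^q}{w^{q-1}}.$$

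Apply Lemma 6 conditionally on $f$. If the average has $\lambda\ge1/w$ terms in expectation, then

$$\mathbb E\big|\bar X-\mathbb E[X\mid f]\big|^q\le C\Big(\frac{\alpha^2}{w\lambda}\Big)^{q/2}+\frac{C\alpha^q}{(w\lambda)^{q-1}}\le C\Big(\frac{\alpha^2}{w\lambda}\Big)^{q/2}.$$

By (4), the three averages have $(\alpha,\lambda)=(w,bp)$, $(s,bp\delta)$ and $(w,b\nu/n)$. In each case $w\lambda\ge sbp\sqrt\delta\ge1$ and $\alpha^2/(w\lambda)\le s/(bp\sqrt\delta)$. The triangle inequality finishes the proof. $\blacksquare$

### 5.3. The Iteration Works

**Proposition 9.** *Let $H$ be the feature CDF of block 1. Then $(\hat F,H)$ is $(K\gamma+\tau)$-accurate, and for all $i$ and $z$,*

$$\|\hat F_i(z)-H(F_i(z))\|_q^2\le C(\gamma^2+\gamma\tau).$$

*This does not require $np\ge1$.*

**Proof.** Take $K\ge\max\{4,8C_0\}$. Since $1/\gamma\le n$, we have $2^R\le n$. Hence $b_r\ge2^{-r-1}n$, and

$$\frac1{b_rp\sqrt\delta}\le2^{r+1}\gamma\le\frac4Ks_{r-1}.\tag{5}$$

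The initial pair $(0,0)$ is $s_R$-accurate because $s_R\ge1$. Suppose the input to round $r$ is $s_r$-accurate. By (5), Lemma 8 applies. Since $s_r\le2s_{r-1}$, the output has squared error at most

$$C_0s_r2^{r+1}\gamma\le\frac{8C_0}Ks_{r-1}^2\le s_{r-1}^2.$$

Also by (5), block $r$ has at least $b_rp\ge1/s_{r-1}$ nonempty columns in expectation. The output is therefore $s_{r-1}$-accurate. In the last round, the squared error is at most $4C_0\gamma(2K\gamma+\tau)$. $\blacksquare$

**Proof of Theorem 1.** Take $q=2$. Lemma 6 gives $\mathbb E(H(u)-u)^2\le C/\nu$, so Algorithm 1 has risk at most $C(1/\nu+\gamma^2+\gamma\tau)$. The empirical CDF of row $i$ has risk at most $C/(np)$. Using the estimator with the smaller bound gives (1).

For the second claim, the hypotheses give $\nu\gamma^2\le2/(np^2)\to0$ and $\nu\gamma\tau\to0$. Let $\eta=(np^2)^{-1/2}$ and run Algorithm 1 on $\lceil\eta n\rceil$ columns. Then apply (3) once on all remaining columns, with $s=K\gamma/\eta+\tau$ and $w=s/\sqrt\delta$.

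By Lemma 8, the result differs from $H'(F_i(z))$ by at most $C(\gamma^2/\eta+\gamma\tau)=o(1/\nu)$ in mean square. The function $H'$ is the empirical CDF of a binomial number of uniform points, with mean $(1-o(1))\nu\to\infty$. Hence $\mathbb E(H'(u)-u)^2=(u(1-u)+o(1))/\nu$, uniformly in $u$. $\blacksquare$

## 6. Discussion

We make two remarks. First, Shah and Song point to $np^2\gg1$, under which typical pairs of rows overlap, as the bottleneck of neighborhood methods. In (1), this condition marks the point at which pooling becomes complete. Pooling begins much earlier. With no noise, $m\to\infty$ and $mp\le1$, the risk is $o(1/(np))$ exactly when $mnp^2\to\infty$.

Second, some questions remain. We have not determined the minimax risk for $F_i^\circ$ under supersmooth noise, or under Laplace noise when $mp\to\infty$. For any noise, $|F_i-F_i^\circ|\le\sigma/l$, so Theorem 1 does give the upper bound $C(\varepsilon^2+\sigma^2)$. Exact constants outside the complete pooling regime, and adaptation to an unknown $\sigma$, are also left open.

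## Appendix A. Related Works

The closest work is Shah and Song (2018), whose model we use. Flammarion et al. (2019) and Pilliat et al. (2023) obtain near-optimal rates for permuted isotonic matrices in noise. They estimate entries and permutations over classes without a Lipschitz condition. Durot and Mukherjee (2024) treat deconvolution of a single distribution as the noise vanishes.

It is classical that auxiliary variables help to estimate a marginal distribution. See Rao et al. (1990) for surveys, Chen et al. (2006) for copula models, and Robins et al. (1994) and Berrett (2024) for incomplete data. That theory concerns the variance of root-$n$ estimators. Here the number of variables grows, most pairs of variables may never be seen together, and the rate itself changes.

The ingredients of our estimators have precedents.

- The update (3) is a difference estimator in the tradition just described.
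- Telescoping a smoothed indicator is familiar from multilevel Monte Carlo (Giles et al., 2015).
- Reusing an estimate as the next control variate goes back to Halton (1962).
- Appendix C uses the classical deconvolution kernel (Fan, 1991).
- The matching step in Appendix E is equipercentile equating (Kolen and Brennan, 2014).

For ranking, Mao et al. (2018) show that $T$ independent comparisons at constant noise leave a fraction of order $n/T$ of the pairs misordered. Their multistage algorithm attains this up to logarithms, and the idea of refining a ranking in rounds is taken from it. In the Plackett–Luce model with bounded parameters, a ranking of $k$ items is worth only about $k$ comparisons (Hajek et al., 2014), in contrast with Theorem 4.

## Appendix B. Lower Bounds: Proof of Theorem 5

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following standard facts (see Tsybakov, 2009, Chapter 2).

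- $h^2$ is subadditive over products and does not increase under data processing.
- $\mathrm{TV}^2\le h^2\le\min\{2\,\mathrm{TV},\chi^2\}$.
- If two models have $h^2\le1/4$ and a parameter differs between them by $t$, its minimax squared error is at least $t^2/16$.

Put $a=(l+L)/2$, $c_0=(L-l)/2$ and $g^0(u)=au$. Let $\Lambda(x)=\min\{1,(2-|x|)_+\}$. This trapezoid equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

### B.1. Row Distributions

For $0<y\le1$ and $0<t\le c_0y/8$, the function

$$g^1(u)=au+t\,\Lambda\big((4u-2)/y\big)$$

is admissible. The densities of $g^0(\theta)$ and $g^1(\theta)$ are at least $1/L$ on their common support. They differ by $O(t/y)$, and only on an interval of length $ay$. Their laws therefore have $h^2\le Ct^2/y$.

Let the noise be Gaussian with standard deviation $\sigma_0\le\min\{\sigma,y\}$. We have $g^1\ge g^0$ everywhere, and $g^1=g^0+t$ where $|u-\frac12|\le y/4$. Thus the CDFs of $g^0(\theta)+N$ and $g^1(\theta)+N$ differ at $a/2$ by at least

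$$\frac ta\,\mathbb P(|N|\le ay/8)\ge ct.\tag{6}$$

First let all rows equal $g^0$ in one model and $g^1$ in the other, with $y=1$ and $\sigma_0=0$. Each nonempty column supplies one sample, so $h^2\le C\nu t^2$. Taking $t=c/\sqrt\nu$ gives the lower bound $c/(n\delta)$.

Next change only row 1, and keep all other rows equal to $g^0$. A column observed in row 1 alone contributes at most $Ct^2/y$ to $h^2$. For a column also observed in another row, reveal its feature. It then contributes at most $y\min\{2,t^2/\sigma_0^2\}$. Other columns contribute nothing. Hence

$$h^2\le Cnp\Big[\frac{t^2}y+\delta y\min\Big\{1,\frac{t^2}{\sigma_0^2}\Big\}\Big].\tag{7}$$

Take $t=c'\sqrt{y/(np)}$ with $c'$ small. This is admissible when $npy$ is bounded below. We use two choices of $(\sigma_0,y)$.

- Let $\sigma_0=0$ and $y=\min\{1,c/(np\delta)\}$, with $c$ small. Then $npy\ge c$, and (7) is at most $1/4$. This gives the lower bound $c\min\{1/(np),\,1/(n^2p^2\delta)\}$.
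- Let $\sigma_0=\min\{\sigma,\sqrt\delta\}$ and $y=\sigma_0/\sqrt\delta$. If $npy\ge1$, then (7) is at most $Cnpt^2/y\le1/4$. This gives $cy/(np)=c\min\{1/(np),\,\sigma/(np\sqrt\delta)\}$. If $npy<1$, this quantity is below $c/(np)^2$ and is covered by the first choice.

The three bounds together give $c\varepsilon^2$. $\blacksquare$

### B.2. Deconvolution

The Hellinger bounds of B.1 remain valid for Laplace noise of variance $\sigma^2\ge\sigma_0^2$, since a shift by $t$ still has $h^2\le t^2/\sigma^2$. Equation (6) with $N=0$ separates the signal CDFs. This gives the lower bound $c\varepsilon^2$.

If $np\sigma\le1$, then $(\sigma^4/(np))^{2/5}\le(np)^{-2}\le\varepsilon^2$, and we are done. Otherwise let $y=c(\sigma^4/(np))^{1/5}\le\sigma$. Perturb row 1 of the model with all rows $g^0$ by

$$\Delta(u)=\frac{c_0y}{2\pi}\sin(2\pi u/y)\,\mathbb I\{u\le y\}.$$

This changes $F_1^\circ$ by at least $cy$ at some point.

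Consider a column observed in row 1 and in $d-1$ other rows. Let $\varphi$ be the noise density, and put $P_u(z)=\prod_{k=1}^d\varphi(z_k-au)$. The function $u\mapsto\log P_u(z)$ is $(Cd/\sigma)$-Lipschitz. The unperturbed density therefore satisfies

$$\int_0^1P_u(z)\,du\ge\frac{c\sigma}dP_0(z).$$

The perturbation changes this density by $\int_0^yP_u(z)(e^{\ell(u)}-1)\,du$, where

$$\ell(u)=\log\frac{\varphi(z_1-au-\Delta(u))}{\varphi(z_1-au)}=O(y/\sigma).$$

If $dy\le\sigma$, the change equals $P_0(z)\big[\int_0^y\ell(u)\,du+O(dy^3/\sigma^2)\big]$.

Both $g^0$ and $g^0+\Delta$ map $[0,y]$ onto $[0,ay]$. So for $z_1\notin[0,ay]$, the function $\ell$ is a constant multiple of $\Delta$ and integrates to zero. For the remaining $z$, which have $P_0$-measure $O(y/\sigma)$, its integral is $O(y^2/\sigma)$. Thus

$$h^2\le\chi^2\le\frac{Cd}\sigma\Big(\frac{y^5}{\sigma^3}+\frac{d^2y^6}{\sigma^4}\Big)\le\frac{Cd^2y^5}{\sigma^4}.$$

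If $dy>\sigma$, then $h^2\le2y\le2d^4y^5/\sigma^4$. Since $mp\le1$, we have $\mathbb Ed^4\le C$. The whole matrix therefore has $h^2\le Cnpy^5/\sigma^4\le1/4$, which gives the lower bound $cy^2$. $\blacksquare$

### B.3. Entries

Let all rows equal $g^0$. The feature of an empty column is independent of the data, so the risk is at least $(1-p)^ma^2/12$.

Next divide $[0,1]$ into $J=\lceil2np\rceil$ equal cells. On cell $b$, put

$$g_i(u)=au+\xi_{ib}\,\frac{c_0}J\operatorname{dist}(Ju,\mathbb Z),$$

with independent uniform signs $\xi_{ib}$. Given $\theta_j$, with probability at least $(1-p)/2$ no column observed in row $i$ has its feature in the cell of $\theta_j$. The corresponding sign is then independent of the data and of all features. The Bayes risk is therefore at least $(1-p)c_0^2/(24J^2)$. $\blacksquare$

### B.4. Column Order

Fix two columns $j\ne j'$. If $j$ is empty, they are misordered with probability at least $1/4$, even when $\theta_{j'}$ is revealed. This gives the lower bound $(1-p)^m/4$.

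For the other term we make the rows rough at many scales, which prevents accurate interpolation between observed values. Let $\eta=c_1/(1+mnp^2)$ with $c_1$ small. Put

$$g_i(u)=au+\frac{c_0\eta}{11}\sum_{r\ge0:\ 2^r\eta\le1}\ \sum_{b\in\mathbb Z}2^{2r/3}\,\xi_{irb}\,\Lambda\Big(\frac u{2^r\eta}-b\Big),$$

where the $\xi_{irb}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Shifting this density by $t$ gives $h^2\le\pi^2t^2/4$.

At almost every $u$, each level has at most four nonzero terms and at most two nonzero slopes. Summing the geometric series shows that the perturbation and its slope are at most $c_0$ in modulus. So $g_i$ is admissible.

Let $\mathcal E$ be the event that $|\theta_j-\theta_{j'}|\le\eta$ and no row observes both columns. As $mp^2\le1$ and $m\ge2$, we have $\mathbb P(\mathcal E)\ge\eta(1-p^2)^m\ge\eta/4$.

On $\mathcal E$, reveal all other features and the unordered pair $\{\theta_j,\theta_{j'}\}$, with midpoint $u_0$. Given these and the mask, the two orders are equally likely, and the rows are independent under each. Only rows that observe exactly one of the two columns can distinguish the orders.

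For such a row $i$, let $x_i$ be the distance from $u_0$ to the nearest feature of another column observed in that row. Put $x_i=1$ if there is none. If $x_i\ge3\eta$, take the largest $r$ with $3\cdot2^r\eta\le x_i$, and the integer $b$ nearest to $u_0/(2^r\eta)$. The trapezoid indexed by $(r,b)$ equals 1 at both $\theta_j$ and $\theta_{j'}$. It vanishes at the other features observed in the row.

Condition on all other coefficients. The other entries of the row are then fixed. The remaining entry is $(c_0\eta/11)2^{2r/3}\xi_{irb}$ plus a constant, and this constant differs by at most $L\eta$ between the two orders. The row thus contributes at most $C2^{-4r/3}$ to $h^2$. Whether or not $x_i\ge3\eta$, it contributes at most $C\min\{1,(\eta/x_i)^{4/3}\}$.

Averaging over the other columns,

$$\mathbb E\min\{1,(\eta/x_i)^{4/3}\}\le\eta^{4/3}+np\int_{\mathbb R}\min\{1,(\eta/|x|)^{4/3}\}\,dx\le9np\eta.$$

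Given $\mathcal E$, the expected number of such rows is at most $2mp$. Hence $\mathbb E[h^2\mid\mathcal E]\le Cmnp^2\eta\le1/4$, and $\mathbb E[\mathrm{TV}\mid\mathcal E]\le1/2$. Every estimator therefore misorders the pair with probability at least $\mathbb P(\mathcal E)/4\ge\eta/16$. $\blacksquare$

## Appendix C. Proof of Theorem 2

Fix a smooth nondecreasing function $\Psi$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. Put $y=(\sigma^4/(np))^{1/5}$ and

$$\Gamma(x)=\Psi(x/y)-\frac{\sigma^2}{2y^2}\Psi''(x/y)-\mathbb I\{x\ge0\}.$$

Estimate $F_i^\circ(z)$ by the estimate $\hat F_i(z)$ of Theorem 1, plus the average of $\Gamma(z-Z(i,j))$ over the observed entries of row $i$.

The noise has characteristic function $(1+\sigma^2t^2/2)^{-1}$. Therefore

$$\mathbb E\,\Gamma(z-Z(i,j))=\mathbb E\,\Psi\big((z-A(i,j))/y\big)-F_i(z),$$

which is within $y/l$ of $F_i^\circ(z)-F_i(z)$.

The function $\Gamma$ vanishes outside $[-y,y]$, and $Z(i,j)$ has density at most $1/l$. So $\mathbb E\,\Gamma(z-Z(i,j))^2\le Cy(1+\sigma^4/y^4)$. By Lemma 6 and Theorem 1, the risk is at most

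$$C\Big(\varepsilon^2+y^2+\frac y{np}+\frac{\sigma^4}{np\,y^3}\Big)\le C(\varepsilon^2+y^2),$$

where we used $(np)^{-2}\le\varepsilon^2$. $\blacksquare$

## Appendix D. Proof of Theorem 3

Copy the observed entries. If $\delta\le1/2$ or $n\le5$, estimate all other entries by zero. The risk is then at most $(1-p)D^2$, which is within the claimed bound.

Otherwise, split the columns into two halves. For a column $j$ in one half, run Algorithm 1 on the other. By Proposition 9 with $q=4$, its output is $s$-accurate with $s=C/(np)$.

Let $(i,j)$ be unobserved. If row $i$ or column $j$ is empty, output zero. These cases contribute at most $D^2[(1-p)^m+(1-p)e^{-(n-1)p}]$, which is again within the bound.

In the remaining case, let $k$ be the first row observed in column $j$, and put $\hat q=\hat F_k(Z(k,j))$. Let $z_-$ and $z_+$ be the smallest and largest observed entries of row $i$. Define

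$$\hat A(i,j)=z_-+\int_{z_-}^{z_+}\mathbb I\{\hat F_i(z)<\hat q\}\,dz.$$

Condition on $\theta_j=v$ and on the mask of column $j$. Let

$$W=\big\{u\in[0,1]:\ \mathbb I\{\hat F_i(g_i(u))<\hat q\}\ne\mathbb I\{u<v\}\big\}.$$

Replacing the integrand by $\mathbb I\{z<g_i(v)\}$ would give the point of $[z_-,z_+]$ nearest to $g_i(v)$. Hence

$$|\hat A(i,j)-A(i,j)|\le L(|W|+\rho),$$

where $|W|$ is the Lebesgue measure of $W$, and $\rho$ is the distance from $v$ to the nearest feature observed in row $i$. Put $\rho=1$ if the row is empty.

For $x\le1$ we have $\mathbb P(\rho>x)\le(1-px)^{n-1}$, so $\mathbb E\rho^2\le C/(np)^2$. Every measurable set $W$ satisfies $|W|^2\le4\int_W|u-v|\,du$. Lemma 7(b) then gives

$$\mathbb E|W|^2\le C\int_0^\infty x\min\{1,(s/x)^4\}\,dx\le Cs^2.$$

Multiplying by the probability $1-p$ that $(i,j)$ is unobserved completes the proof. $\blacksquare$

## Appendix E. Proof of Theorem 4

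Split the rows into two halves, each of size at least $m/3$. We let the halves calibrate each other in turn.

A *score* for a half $I$ is a randomized rule, built from training columns, that assigns a real number $S$ to a fresh column with at least one observation in $I$. It uses only that column's entries in $I$. We require the conditional CDF $G$ of $S$, given the training data, to be continuous. The *error* of the score is $\kappa=\mathbb E|G(S)-\theta|$, where $\theta$ is the feature of the fresh column.

### E.1. One Round

Given a score for $I$, take a new block of $b$ columns. Call those observed in $I$ the *references*, and compute their scores.

Now consider a fresh column observed in the other half $I'$. Let $\mathcal P$ be the set of references that share a row of $I'$ with it, and let $B=|\mathcal P|$. The data reveal the number $Y$ of columns in $\mathcal P$ whose feature is smaller than its own.

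Let $S^*$ be the $Y$-th smallest score in $\mathcal P$, with $S^*=-\infty$ if $Y=0$. The new score $S'$ is the number of references with score at most $S^*$, plus an independent uniform variable on $(0,1)$. It is a score for $I'$.

**Lemma 10.** *Let $\beta=28/(bmp^2)$. Then $\mathbb E|G(S^*)-\theta|\le\sqrt{\kappa\beta}+\beta$, and the error of $S'$ is at most twice this bound.*

**Proof.** Condition on the earlier training data and on $\mathcal P$. The pairs $(V_j,\theta_j)=(G(S_j),\theta_j)$, $j\in\mathcal P$, are i.i.d. with uniform marginals, because the masks in the two halves are independent. For the analysis, attach a variable $V$ to the fresh column so that $(V,\theta)$ is one more independent pair with the same law.

Let $V_{(r)}$ and $\theta_{(r)}$ be the order statistics of the two coordinates of these $B+1$ pairs, and put $V_{(0)}=0$. Then

$$\theta=\theta_{(Y+1)},\qquad V_{(Y)}\le G(S^*)\le V_{(Y+1)}.$$

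By exchangeability, $Y+1$ is uniform on $[B+1]$ and independent of the order statistics. So, conditionally,

$$\mathbb E|G(S^*)-\theta|\le\frac1{B+1}+\frac1{B+1}\mathbb E\sum_{r=1}^{B+1}|V_{(r)}-\theta_{(r)}|.$$

The last term is the expected $L^1$ distance between the empirical CDFs of the two coordinates. At each $t$, their difference is an average of $B+1$ independent copies of $\mathbb I\{V\le t\}-\mathbb I\{\theta\le t\}$. This variable has mean zero, and its variance integrates over $t$ to $\mathbb E|V-\theta|$. By Cauchy–Schwarz, the term is at most $(\mathbb E|V-\theta|/(B+1))^{1/2}$.

A second use of Cauchy–Schwarz reduces the first claim to $\mathbb E(B+1)^{-1}\le\beta$. If the fresh column is observed in $d\ge1$ rows of $I'$, then $B$ is binomial with mean $b(1-(1-p)^{|I|})(1-(1-p)^d)$. We have

$$\frac1{1-(1-p)^d}\le1+\frac1{dp},\qquad\mathbb E[1/d\mid d\ge1]\le\min\Big\{1,\frac6{mp}\Big\}.$$

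Since $mp^2\le1$, it follows that

$$\mathbb E\frac1{B+1}\le\frac1b\Big(1+\frac3{mp}\Big)\Big(1+\frac1p\min\Big\{1,\frac6{mp}\Big\}\Big)\le\beta.$$

For the second claim, condition on all training data, including the new block, and let $G'$ be the CDF of $S'$. Both $G(S^*)$ and the uniform variable $G'(S')$ are nondecreasing functions of $S'$. The monotone coupling minimizes $L^1$ distance, and $\theta$ is also uniform. Hence

$$\mathbb E|G(S^*)-G'(S')|\le\mathbb E|G(S^*)-\theta|.$$

The triangle inequality finishes the proof. $\blacksquare$

### E.2. Completing the Proof

If $n\le5$ the theorem is trivial. Otherwise, split the columns into three folds of nearly equal size. On a fold of size $n'$, use the blocks and the value of $R$ from Algorithm 1, with $n'$ in place of $n$, with $\gamma=1/(n'mp^2)$, and with $K=2000$. Since $1/\gamma\le n'$, block $r$ has at least $2^{-r-1}n'$ columns, so $\beta\le56\cdot2^r\gamma$.

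Start from a purely random score, whose error is at most $1\le K2^R\gamma$, and alternate between the halves. If the input to round $r$ has error at most $K2^r\gamma$, Lemma 10 bounds the error of the output by

$$2\big(\sqrt{56K}+56\big)2^r\gamma\le K2^{r-1}\gamma.$$

Let $S$, $S^*$ and $G$ be those of the last round. Give a nonempty column $j$ outside the fold the value $T_j=S$ if that is defined, and $T_j=S^*$ otherwise. Given that $j$ is nonempty, $e_j=|G(T_j)-\theta_j|$ has mean at most $2K\gamma$.

Comparing $T_j$ with $T_{j'}$ can misorder two such columns only if $|\theta_j-\theta_{j'}|\le2\max\{e_j,e_{j'}\}$. Since $e_j$ is independent of $\theta_{j'}$, and $e_{j'}$ of $\theta_j$, this has probability at most $16K\gamma$.

Every pair of columns avoids some fold. We compare the pair using that fold, and arbitrarily if one of the columns is empty. Each pair is then wrongly compared with probability at most $2(1-p)^m+C/(mnp^2)$.

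It remains to turn these comparisons into an ordering. Let $Q$ be the number of wrong comparisons, and let $\pi(j)$ be the true rank of $j$. Let $W_j$ be one plus the number of columns declared smaller than $j$. Then $\sum_j|W_j-\pi(j)|\le2Q$.

The ranking $\hat\pi$ obtained by sorting the $W_j$ minimizes $\sum_j|W_j-\hat\pi(j)|$ among permutations. Hence $\sum_j|\hat\pi(j)-\pi(j)|\le4Q$. The number of pairs ordered differently by two permutations is at most this sum (Diaconis and Graham, 1977). Taking expectations, and noting that the risk is at most 1, proves the theorem. $\blacksquare$
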